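\documentclass[12pt]{article}

\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage[sc]{mathpazo}
\usepackage{mathtools}
\usepackage[round]{natbib}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}

\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rt}{\widetilde{R}}
\newcommand{\pt}{\widetilde{p}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\sect}[1]{Section~\ref{sec:#1}}

\allowdisplaybreaks

\title{\bf Coalescence times on graphs to any fixed accuracy in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

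\maketitle

\begin{abstract}
The expected time for continuous-time random walkers, one on each of the $N$ nodes of a graph, to coalesce into a single walker satisfies a system of about $2^{N}$ linear equations. It is also the mean conditional fixation time of a randomly placed neutral mutant. Pairwise meeting times can be computed efficiently and bracket this quantity within a factor of $O(\log N)$. We give a deterministic algorithm that computes it within a factor of $1\pm\eps$ on any strongly connected, directed graph with rational weights. The running time is $N^{O(\log(1/\eps))}$ times a polynomial in the length of the input, even when the coalescence time is exponentially large. The algorithm rests on a theorem about moment closure that holds on every finite graph and at all times. Any nonnegative, positive-semidefinite, negatively correlated solution of the moment equations truncated at order $k$, with the correct initial values, gives every occupation probability with relative error $O(1/k)$, and it overestimates by a relative amount of at most $e^{-\Omega(k)}$. The constants in the exponent of the running time are large, so the algorithm is of theoretical interest. We apply it to neutral fixation times and to weak selection in games with all-or-nothing payoffs in groups of any size.
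\end{abstract}

\section{Introduction}
Coalescing random walks describe the ancestry of a population on a graph, and they underlie both the voter model \citep{liggett1985,aldous2002} and the theory of weak selection \citep{allen2017,mcavoy2021}. Let $P$ be the transition matrix of the random walk on a weighted graph with nodes $V=\{1,\dots,N\}$, where $N\geqslant2$. The graph may be directed and may have loops. Place a walker on each node of a nonempty set $I\subseteq V$. A walker at $i$ jumps to $j\neq i$ at rate $P_{ij}$, and walkers merge when they collide. Let $\eta_{t}$ be the set of occupied nodes at time $t$, and let $T_{I}$ be the first time at which $|\eta_{t}|=1$.

We write $I-i$ for $I\setminus\{i\}$ and $I+j$ for $I\cup\{j\}$. When the graph is strongly connected, the expected coalescence time $\tau_{I}\coloneqq\E T_{I}$ satisfies
\begin{align}
\tau_{I} &= \begin{cases}
0 & |I|=1 , \\
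\frac{1}{|I|}+\frac{1}{|I|}\sum_{i\in I}\sum_{j=1}^{N}P_{ij}\tau_{I-i+j} & |I|\geqslant2
\end{cases}\label{eq:recurrence}
\end{align}
\citep[see][]{allen2024}. The equations with $|I|=2$ form a closed system, whose solution gives the pairwise meeting times. \citet{mcavoy2026} recently showed how to solve this system in $O(N^{3}\log^{2}N)$ operations on undirected graphs, and with it to decide whether weak selection favors a trait in an additive game. How long fixation takes is governed by the other end of \eq{recurrence}. The quantity $\tau_{V}$ is the mean conditional fixation time of a randomly placed neutral mutant, as well as the consensus time of the voter model. Solving for it directly involves $2^{N}-N-1$ unknowns. Direct simulation takes at least of order $\tau_{V}$ steps, which can be exponential in $N$ even on unweighted directed graphs.

If $\tau_{\max}$ is the largest pairwise meeting time, then $\tau_{\max}\leqslant\tau_{V}\leqslant O(\tau_{\max}\log N)$. The complete graph and the star attain the two ends up to constants. Among published results, this logarithmic factor is the best polynomial-time guarantee that we know for all graphs. Sharper estimates hold under further assumptions. For reversible walks, $\tau_{V}$ is at most a constant times the maximal hitting time \citep{oliveira2012}. On undirected graphs, the coalescence time is of the order of the meeting time when mixing is faster than meeting by a factor of $\log^{2}N$ \citep{kanade2019}. Asymptotic formulas are known on tori \citep{cox1989} and under mean-field conditions \citep{oliveira2013}. Similarly, the occupation probability $p_{t}(i)\coloneqq\Prob(i\in\eta_{t})$ has known asymptotics on lattices \citep{bramson1980} and on certain random or transitive graphs that satisfy transience conditions \citep{hermon2022}.

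The usual way around a system of exponential size is moment closure \citep{matsuda1992,ohtsuki2006}. The moments $R_{t}(B)\coloneqq\Prob(B\subseteq\eta_{t})$ satisfy $\frac{d}{dt}R_{t}=\Lop R_{t}$, where
\begin{align}
(\Lop R)(B) &\coloneqq \sum_{j\in B}\sum_{i\notin B}P_{ij}\bigl(R(B-j+i)-R(B+i)\bigr)-\sum_{i\in B}(1-P_{ii})R(B) . \label{eq:hierarchy}
\end{align}
The first sum is the rate at which the last vacancy in $B$ is filled from outside, and the second is the rate at which a full $B$ loses a walker. The equation for each order involves the next order, so one truncates and guesses the missing terms. The resulting error enters at every node and at all times, and it is ordinarily uncontrolled.

We show that two properties of the true moments, positive semidefiniteness and negative correlation, are enough to control it. Every closure of order $k$ with these properties has relative error $O(1/k)$, and the largest value that such a closure can give has relative error $e^{-\Omega(k)}$ (Theorem~\ref{thm:closure}). The constants do not depend on the graph, the node, or the time. A discretized version of this maximization is a sequence of semidefinite programs. For a strongly connected graph with rational weights, it gives $\tau_{V}$ within a factor of $1\pm\eps$ in time $N^{O(\log(1/\eps))}L^{O(1)}$, where $L$ is the length of the input (Theorem~\ref{thm:algorithm}). This is polynomial for each fixed $\eps$ and quasi-polynomial for $\eps=N^{-O(1)}$. \sect{algorithm} contains the proofs, and \sect{evol} gives consequences for evolving populations.

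\section{Algorithm}\label{sec:algorithm}
Throughout, $K\geqslant10$ is an integer that sets the accuracy, and $m\coloneqq50K+1$. It matters that $m$ is odd. For a vector $u$ indexed by nodes, $u(A)$ means $\sum_{i\in A}u(i)$.

\subsection{Duality and negative correlation}\label{sec:duality}
For $\xi\subseteq V$ and $i\neq j$, let $\xi^{ij}$ be $\xi+i$ if $j\in\xi$ and $\xi-i$ otherwise. If $\xi$ is the set of carriers of a trait, then $\xi^{ij}$ is the set of carriers after $i$ copies $j$. The neutral population process $\xi_{s}$ has generator
\begin{align}
(\G f)(\xi) &\coloneqq \sum_{i\neq j}P_{ij}\bigl(f(\xi^{ij})-f(\xi)\bigr) .
\end{align}
After any walker at $i$ is moved to $j$, the occupied set meets $\xi$ exactly when it previously met $\xi^{ij}$. The vacancy probability $v_{t}(\xi)\coloneqq\Prob(\eta_{t}\cap\xi=\varnothing)$ therefore satisfies
\begin{align}
\tfrac{d}{dt}v_{t} &= \G v_{t} . \label{eq:duality}
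\end{align}
Equivalently, $v_{t}(A)=\Prob(\xi_{t}\cap I=\varnothing\mid\xi_{0}=A)$, which is the standard duality.

We need two known correlation inequalities \citep{arratia1981,vandenberg2002}, and we include a proof that covers every $P$. Let $C$ be disjoint from each of the sets $A_{1},\dots,A_{r}$. Let $f_{t}$ be the probability that $\eta_{t}$ meets all of $A_{1},\dots,A_{r}$, let $g_{t}$ be the probability that it meets $C$, and let $q_{t}$ be the probability of both events. As functions of the sets, all three satisfy \eq{duality}, with each update applied to all of the sets at once. Updates keep $C$ disjoint from the other sets. An update that enlarges $C$ can only shrink the other sets, and an update that shrinks $C$ can only enlarge them. Since $f_{t}$ and $g_{t}$ are increasing, their increments under any update have a nonpositive product. Hence
\begin{align*}
\G(f_{t}g_{t}) &\leqslant f_{t}\G g_{t}+g_{t}\G f_{t} = \tfrac{d}{dt}(f_{t}g_{t}) .
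\end{align*}
Since $f_{0}g_{0}=q_{0}$ and $e^{t\G}$ has nonnegative entries, $q_{t}\leqslant f_{t}g_{t}$. Taking all of the sets to be singletons and using induction gives the first inequality below. Taking $r=1$, passing to complementary events, and using induction gives the second:
\begin{align}
R_{t}(B) &\leqslant \prod_{i\in B}p_{t}(i) ; \qquad v_{t}(\xi)\leqslant\prod_{i\in\xi}\bigl(1-p_{t}(i)\bigr)\leqslant e^{-p_{t}(\xi)} . \label{eq:negative}
\end{align}

\subsection{Truncating the moment equations}\label{sec:truncation}
For any function $R$ on subsets of $V$, define
\begin{subequations}
\begin{align}
S_{k}[R](\xi) &\coloneqq \sum_{B\subseteq\xi,\ |B|=k}R(B) ; \qquad \Phi_{k}[R]\coloneqq\sum_{r=0}^{k}(-1)^{r}S_{r}[R] ; \\
F_{k}[R](\xi) &\coloneqq \sum_{B\subseteq\xi,\ |B|=k}\ \sum_{j\in B}\sum_{i\notin B}P_{ij}R(B+i) .
\end{align}
\end{subequations}
For the true moments, $\Phi_{k}[R_{t}]$ is the inclusion-exclusion formula for $v_{t}$, cut off at order $k$.

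Applying $\G$ to the indicator of $B\subseteq\xi$ gives
\begin{align*}
\sum_{i\in B}\sum_{j\neq i}P_{ij}\bigl(\mathbf{1}\{B-i+j\subseteq\xi\}-\mathbf{1}\{B\subseteq\xi\}\bigr) .
\end{align*}
Multiply by $R(B)$ and sum over $|B|=k$, where $k\geqslant1$. The first indicators with $j\in B$ involve sets of size $k-1$ and add up to $F_{k-1}[R]$. By \eq{hierarchy}, the remaining terms add up to $S_{k}[\Lop R]+F_{k}[R]$. Thus $\G S_{k}[R]=S_{k}[\Lop R]+F_{k}[R]+F_{k-1}[R]$. Since $F_{0}[R]=0$ and $(\Lop R)(\varnothing)=0$, the alternating sum telescopes to
\begin{align}
\G\Phi_{k}[R] &= \Phi_{k}[\Lop R]+(-1)^{k}F_{k}[R] . \label{eq:intertwining}
\end{align}
This identity uses $R$ only on sets of size at most $k+1$. If these values are nonnegative, then the truncation error has a known sign, however the values of top order are chosen. We never need to bound its size, which is why it does not accumulate over time.

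\subsection{Positivity}\label{sec:positivity}
Let $R$ be defined on sets of size at most $2m$, with $R(\varnothing)=1$. Its moment matrix $M[R]$ has entries $R(A\cup B)$, where $A$ and $B$ range over the $D\leqslant(N+1)^{m}$ sets of size at most $m$. For the moments of a random set, this is a Gram matrix of indicators, so it is positive semidefinite. Suppose that, for some vector $u\geqslant0$ and tolerance $\zeta\geqslant0$,
\begin{align}
0\leqslant R(B) &\leqslant \prod_{i\in B}u(i)+\zeta \quad (1\leqslant|B|\leqslant2m) ; \qquad M[R]+\zeta\,\mathrm{Id}\succeq0 . \label{eq:constraints}
\end{align}
Fix a set $\xi$ with $u(\xi)\leqslant3K$, and abbreviate $S_{k}[R](\xi)$ and $\Phi_{k}[R](\xi)$ to $S_{k}$ and $\Phi_{k}$.

Consider the vector with entries $a_{B}\coloneqq(-1)^{|B|}\mathbf{1}\{B\subseteq\xi\}$. In $a^{\T}M[R]a$, group the pairs $(A,B)$ by their union $C\subseteq\xi$. Each node of $C$ lies in $A$ only, in $B$ only, or in both. If $|C|\leqslant m$, then all such choices occur, and the coefficient of $R(C)$ is $(-1-1+1)^{|C|}=(-1)^{|C|}$. If $|C|>m$, then there are at most $3^{|C|}$ pairs. The products $\prod_{i\in C}u(i)$ over $C\subseteq\xi$ with $|C|=k$ sum to at most $u(\xi)^{k}/k!$, so
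\begin{align}
a^{\T}M[R]a &\leqslant \Phi_{m}+\sum_{k>m}\frac{(9K)^{k}}{k!}+D^{2}\zeta \leqslant \Phi_{m}+2^{-m}+D^{2}\zeta . \label{eq:square}
\end{align}
Here we used $(9K)^{k}/k!\leqslant(9eK/k)^{k}\leqslant2^{-k}$ for $k\geqslant50K$. Since $a^{\T}M[R]a\geqslant-D\zeta$,
\begin{align}
\Phi_{m}[R](\xi) &\geqslant -2^{-m}-2D^{2}\zeta . \label{eq:lower}
\end{align}

There is also an upper bound when $\zeta=0$ and $u(i)=R(\{i\})$ for all $i$. Suppose that $X\coloneqq u(\xi)$ is positive. Let $b_{\varnothing}\coloneqq1$, let $b_{\{i\}}\coloneqq-1/X$ for $i\in\xi$, and let all other entries of $b$ vanish. Since $2S_{2}\leqslant X^{2}$,
\begin{align*}
b^{\T}M[R]b &= -1+\frac{X+2S_{2}}{X^{2}}\leqslant\frac{1}{X} .
\end{align*}
For $i\in\xi$ and $i\notin B$, the terms $B$ and $B+i$ of $\sum_{B}a_{B}R(B+i)$ cancel unless $|B|=m$. As $m$ is odd, it follows that $a^{\T}M[R]b=\Phi_{m}+(m+1)S_{m+1}/X\geqslant\Phi_{m}$. Together with \eq{square}, this gives $0\leqslant(a-b)^{\T}M[R](a-b)\leqslant-\Phi_{m}+2^{-m}+1/X$. Finally, $\Phi_{m-1}=\Phi_{m}+S_{m}$ and $S_{m}\leqslant2^{-m}$, so
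\begin{align}
\Phi_{m-1}[R](\xi) &\leqslant \frac{1}{u(\xi)}+2^{1-m} . \label{eq:upper}
\end{align}

\subsection{Accuracy of closures}\label{sec:closure}
A \emph{closure of order $2m$} is a family of continuous functions $t\mapsto\Rt_{t}(B)$, for $|B|\leqslant2m$, on a time interval starting at $0$, with the following properties. We write $\pt_{t}(i)\coloneqq\Rt_{t}(\{i\})$.
\begin{enumerate}
\item[(a)] $\Rt_{t}(\varnothing)=1$ and $\Rt_{0}(B)=\mathbf{1}\{B\subseteq I\}$.
\item[(b)] $\frac{d}{dt}\Rt_{t}(B)=(\Lop\Rt_{t})(B)$ whenever $|B|\leqslant m$.
\item[(c)] $0\leqslant\Rt_{t}(B)\leqslant\prod_{i\in B}\pt_{t}(i)$ for all $B$, and $M[\Rt_{t}]\succeq0$.
\end{enumerate}
By \eq{negative}, the true moments form a closure. In general, a closure need not come from any probability distribution.

Fix a closure and a time $t$, and assume for now that
\begin{align}
\tfrac{1}{2}p_{s}(j)-\tfrac{1}{N} &\leqslant \pt_{s}(j)\leqslant2p_{s}(j)+\tfrac{1}{N} \label{eq:apriori}
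\end{align}
for all $j$ and all $s\leqslant t$. Run the population process from $\xi_{0}=\{i\}$. By Eqs.~\eqref{eq:duality} and~\eqref{eq:intertwining}, the three processes
\begin{align}
v_{t-s}(\xi_{s}) , \qquad \Phi_{m}[\Rt_{t-s}](\xi_{s}) , \qquad \Phi_{m-1}[\Rt_{t-s}](\xi_{s}) \label{eq:three}
\end{align}
are a martingale, a supermartingale, and a submartingale, respectively, for $0\leqslant s\leqslant t$. The first starts at $1-p_{t}(i)$, and the other two start at $1-\pt_{t}(i)$.

Inclusion-exclusion becomes useless once $\xi_{s}$ is large, but by then $\xi_{s}$ is almost certain to contain a walker. We therefore stop at the first time $\sigma$ at which $p_{t-s}(\xi_{s})\geqslant K$, with $\sigma\coloneqq t$ if there is no such time. An update changes at most one node, so $p_{t-\sigma}(\xi_{\sigma})\leqslant K+1$. There are three cases.
\begin{itemize}
\item If $\sigma=t$ and $\xi_{\sigma}\cap I=\varnothing$, then all three processes end at $1$.
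\item If $\sigma=t$ and $\xi_{\sigma}\cap I\neq\varnothing$, then $|\xi_{\sigma}\cap I|\leqslant K+1\leqslant m-1$. Inclusion-exclusion is then exact, and all three processes end at $0$.
\item If $\sigma<t$, then $2K/5\leqslant\pt_{t-\sigma}(\xi_{\sigma})\leqslant3K$ by \eq{apriori}. By Eqs.~\eqref{eq:negative}, \eqref{eq:lower}, and~\eqref{eq:upper}, the first process ends in $[0,e^{-K}]$, the second ends at a value of at least $-2^{-m}$, and the third ends at a value of at most $3/K$.
\end{itemize}
Let $\Ev$ be the union of the last two cases. Optional stopping gives
\begin{align*}
(1-e^{-K})\Prob(\Ev) &\leqslant p_{t}(i)\leqslant\Prob(\Ev) ; \qquad \left(1-\tfrac{3}{K}\right)\Prob(\Ev)\leqslant\pt_{t}(i)\leqslant(1+2^{-m})\Prob(\Ev) .
\end{align*}
Hence $(1-3/K)p_{t}(i)\leqslant\pt_{t}(i)\leqslant(1+2e^{-K})p_{t}(i)$ for every $i$. In particular, both inequalities of \eq{apriori} are strict at time $t$. They are also strict at time $0$, so there is no first time at which either becomes an equality. By continuity, \eq{apriori} always holds, and we have proved the following.

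\begin{theorem}\label{thm:closure}
Let $K\geqslant10$ be an integer. For any stochastic matrix $P$ and any nonempty initial set $I$, every closure of order $100K+2$ satisfies
\begin{align*}
\left(1-\tfrac{3}{K}\right)p_{t}(i) &\leqslant \pt_{t}(i)\leqslant\left(1+2e^{-K}\right)p_{t}(i)
\end{align*}
at every node $i$ and every time $t$ at which it is defined. Consequently, the supremum of $\pt_{t}(i)$ over all such closures lies between $p_{t}(i)$ and $(1+2e^{-K})p_{t}(i)$.
\end{theorem}

Two obstacles separate Theorem~\ref{thm:closure} from an algorithm. The time interval can be exponentially long, and the product bound in (c) is not convex. We deal with them in this order.

\subsection{Logarithmic time}\label{sec:time}
From now on, $P$ is irreducible, with stationary distribution $\pi$ and $\pi_{\min}\coloneqq\min_{i}\pi_{i}$. Let $\varphi$ be any function from subsets of $V$ to $[0,1]$, and let $f(t)\coloneqq\E\varphi(\eta_{t})$. We show that $f$ varies slowly as a function of $\log(1+t)$. Specifically, for an absolute constant $c$,
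\begin{align}
(1+t)\,|f'(t)| &\leqslant cN^{2}\log\frac{2+t}{\pi_{\min}} . \label{eq:regularity}
\end{align}
For $t\leqslant1$, this follows because the total jump rate is at most $N$. Now fix $t\geqslant1$, and let $z$ range over the complex sector $|\arg z|\leqslant1/N$.

We first treat a single walker, for which the estimate is a quadratic-form version of the eigenvalue bound of \citet{dmitriev1946}. For $g\in\mathbb{C}^{N}$, let
\begin{align*}
\mathcal{D}(g) &\coloneqq \sum_{i\neq j}\pi_{i}P_{ij}\overline{g(i)}\bigl(g(i)-g(j)\bigr) .
\end{align*}
The flow $\pi_{i}P_{ij}$ is a circulation, so it is a nonnegative combination of directed cycles of length at most $N$. By the discrete Fourier transform on each cycle, $\mathcal{D}(g)$ is a nonnegative combination of numbers $1-\omega$, where $\omega$ is a root of unity of order at most $N$. Each nonzero such number lies in the right half-plane, at an angle greater than $1/N$ from the imaginary axis. Thus $\mathrm{Re}\,(z\mathcal{D}(g))\geqslant0$.

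Next, write the generator of $\eta_{t}$ as $Q=Q_{0}+Q_{1}$, where
\begin{align*}
(Q_{0}g)(A) &= \sum_{i\in A}\Bigl(\sum_{j\notin A}P_{ij}g(A-i+j)-(1-P_{ii})g(A)\Bigr) ; \\
(Q_{1}g)(A) &= \sum_{i\in A}\sum_{j\in A-i}P_{ij}g(A-i) .
\end{align*}
With $\alpha\coloneqq1/(Nt)$ and $w(A)\coloneqq\prod_{i\in A}(\alpha^{2}\pi_{i})$, use the inner product $\langle g,g'\rangle\coloneqq\sum_{A}w(A)\overline{g(A)}g'(A)$. Let $g_{B}(i)$ be $g(B+i)$ for $i\notin B$ and $0$ for $i\in B$. Substituting $B=A-i$ gives
\begin{align*}
\langle g,Q_{0}g\rangle &= -\alpha^{2}\sum_{B}w(B)\mathcal{D}(g_{B}) ,
\end{align*}
so $\mathrm{Re}\,\langle g,zQ_{0}g\rangle\leqslant0$. In the orthonormal basis of normalized indicators, $Q_{1}$ has at most $N$ nonzero entries in each row and column, and each is at most $\alpha$. Hence $\|Q_{1}\|\leqslant1/t$ and $\mathrm{Re}\,\langle g,zQg\rangle\leqslant|z|\,\|g\|^{2}/t$, which implies $\|e^{zQ}\|\leqslant e^{|z|/t}$.

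We have $\|\varphi\|\leqslant2$ and $w(I)^{-1/2}\leqslant(Nt/\pi_{\min})^{N}$. The entire function $f(z)=(e^{zQ}\varphi)(I)$ therefore satisfies
\begin{align*}
\bigl|f(z)e^{-2z/t}\bigr| &\leqslant Y\coloneqq2(Nt/\pi_{\min})^{N}
\end{align*}
throughout the sector. On the positive real axis, the left-hand side is at most $1$. Hadamard's three-lines theorem, in the variable $\log z$, improves the bound to $Y^{N|\arg z|}$. On the disc $|z-t|\leqslant t/(2N\log Y)$, we have $|\arg z|\leqslant1/(N\log Y)$ and $|z|\leqslant2t$, so $|f(z)|\leqslant e^{5}$. Cauchy's estimate gives $t|f'(t)|\leqslant2e^{5}N\log Y$. Since $N\leqslant1/\pi_{\min}$, this proves \eq{regularity}.

\subsection{A semidefinite program}\label{sec:sdp}
Fix a time $t>0$ and an accuracy $\eps\in(0,1/2]$. Let $\Lambda\geqslant1$ be an integer upper bound, of the same order, for the right-hand side of \eq{regularity} at time $4(1+t)$. Set
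\begin{align}
K &\coloneqq \left\lceil4\log\tfrac{1}{\eps}\right\rceil+10 , \quad \beta\coloneqq\frac{\eps}{10N} , \quad \zeta\coloneqq\frac{\beta}{16D^{2}} , \quad \kappa\coloneqq\frac{\beta}{2\Lambda} , \quad \gamma\coloneqq\frac{\zeta\kappa^{2}}{2} . \label{eq:parameters}
\end{align}
Let $t_{n}\coloneqq(1+\gamma)^{n}-1$ and $h_{n}\coloneqq t_{n}-t_{n-1}$, and let $n_{\ast}$ be the first index with $t_{n_{\ast}}\geqslant t$. For $1\leqslant n\leqslant n_{\ast}$, the window $J_{n}\coloneqq\{s\geqslant0:|s-t_{n}|\leqslant\kappa(1+t_{n})\}$ contains $[t_{n-1},t_{n}]$. In particular, $t\in J_{n_{\ast}}$.

To discretize the moment equations without error, we observe the process at random times, as in \citet{ross1987}. Let $\Gamma_{n}$ be a sum of independent exponential variables with means $h_{1},\dots,h_{n}$, independent of the walkers. Its mean is $t_{n}$, and its variance is at most $h_{n}t_{n}\leqslant\gamma(1+t_{n})^{2}$. Integrating \eq{regularity} and using Chebyshev's inequality, we get
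\begin{align}
|f(s)-f(t_{n})| &\leqslant \beta \quad (s\in J_{n}) ; \qquad \Prob(\Gamma_{n}\notin J_{n})\leqslant\zeta/2 , \label{eq:window}
\end{align}
for every $f$ as in \sect{time}. Integration by parts shows that the averages $\overline{R}_{n}\coloneqq\E R_{\Gamma_{n}}$ and $\overline{v}_{n}\coloneqq\E v_{\Gamma_{n}}$ satisfy
\begin{align}
\overline{R}_{n}-\overline{R}_{n-1} &= h_{n}\Lop\overline{R}_{n} ; \qquad \overline{v}_{n}-\overline{v}_{n-1}=h_{n}\G\overline{v}_{n} . \label{eq:implicit}
\end{align}

To make the product bound convex, we replace its right-hand side by known numbers. Call a vector $u_{n}$ \emph{admissible} if
\begin{align}
p_{s}(i) &\leqslant u_{n}(i)\leqslant2p_{t_{n}}(i)+\tfrac{1}{N} \qquad (i\in V,\ s\in J_{n}) . \label{eq:admissible}
\end{align}
Given admissible $u_{1},\dots,u_{n}$, let $\mathcal{K}_{n}$ be the set of families $\Rt_{1},\dots,\Rt_{n}$, now indexed by stages and defined on sets of size at most $2m$, with the following properties. For each $k=1,\dots,n$, we have $\Rt_{k}(\varnothing)=1$, the function $\Rt_{k}$ satisfies \eq{constraints} with $u=u_{k}$, and
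\begin{align}
\bigl|\Rt_{k}(B)-\Rt_{k-1}(B)-h_{k}(\Lop\Rt_{k})(B)\bigr| &\leqslant \zeta/n_{\ast} \qquad (1\leqslant|B|\leqslant m) , \label{eq:residual}
\end{align}
where $\Rt_{0}(B)\coloneqq\mathbf{1}\{B\subseteq I\}$. These are linear and semidefinite constraints. By Eqs.~\eqref{eq:negative}, \eqref{eq:window}, and~\eqref{eq:implicit}, the true family $\overline{R}_{1},\dots,\overline{R}_{n}$ satisfies them even with $\zeta/2$ in place of $\zeta$.

We now repeat the stopping argument of \sect{closure} for a point of $\mathcal{K}_{n}$ and a set $A$ with $p_{t_{n}}(A)\leqslant K$. Run $\xi_{s}$ from $A$. Independently, let a counter $k_{s}$ start at $n$ and step from $k$ to $k-1$ at rate $1/h_{k}$. Stop at the first time $\sigma$ at which the state $(k,\xi)$ has $k=0$ or $p_{t_{k}}(\xi)>K$. A step of the counter changes $p_{t_{k}}(\xi)$ by at most $N\beta\leqslant1/10$, and an update changes it by at most $1$. Its value at $\sigma$ is therefore at most $K+1$.

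By \eq{implicit}, $\overline{v}_{k_{s}}(\xi_{s})$ is a martingale. By Eqs.~\eqref{eq:intertwining} and~\eqref{eq:residual}, the drift of $\Phi_{m}[\Rt_{k_{s}}](\xi_{s})$ is at most $D\zeta/(n_{\ast}h_{k_{s}})$. The counter spends expected time at most $h_{k}$ at $k$, so the expected total drift is at most $D\zeta$.

Let $\Ev$ be the event that $k_{\sigma}\geqslant1$ or $\xi_{\sigma}\cap I\neq\varnothing$. Off $\Ev$, both processes end at $1$. On $\Ev$ with $k_{\sigma}=0$, both end at $0$. If $k_{\sigma}\geqslant1$, then $u_{k_{\sigma}}(\xi_{\sigma})\leqslant2K+3\leqslant3K$, so \eq{lower} applies. In this case, Eqs.~\eqref{eq:negative} and~\eqref{eq:window} also give $\overline{v}_{k_{\sigma}}(\xi_{\sigma})\leqslant e^{1/10-K}+\zeta\leqslant1/2$. Optional stopping now gives $\Prob(\Ev)\leqslant2(1-\overline{v}_{n}(A))$, along with
\begin{align*}
\overline{v}_{n}(A) &\leqslant 1-\Prob(\Ev)+e^{1/10-K}\Prob(\Ev)+\zeta ; \\
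\Phi_{m}[\Rt_{n}](A) &\geqslant 1-\Prob(\Ev)-2^{-m}\Prob(\Ev)-3D^{2}\zeta .
\end{align*}
Since $4D^{2}\zeta=\beta/4$, every point of $\mathcal{K}_{n}$ satisfies
\begin{align}
\Phi_{m}[\Rt_{n}](A) &\geqslant \overline{v}_{n}(A)-3e^{-K}\bigl(1-\overline{v}_{n}(A)\bigr)-\beta/4 \qquad \text{whenever } p_{t_{n}}(A)\leqslant K . \label{eq:sound}
\end{align}

\subsection{Probabilities and mean times}\label{sec:outputs}
The admissible vectors can be produced one stage at a time. Suppose that $u_{1},\dots,u_{n}$ are admissible, and let $\widehat{p}_{n}(i)$ be the value of $\Rt_{n}(\{i\})$ at a point of $\mathcal{K}_{n}$ that maximizes it to within $\zeta$. Feasibility of the true family bounds $\widehat{p}_{n}(i)$ from below, and \eq{sound} with $A=\{i\}$ bounds it from above. By \eq{window}, $|\overline{R}_{n}(\{i\})-p_{t_{n}}(i)|\leqslant\beta+\zeta/2$, so
\begin{align}
p_{t_{n}}(i)-2\beta &\leqslant \widehat{p}_{n}(i)\leqslant(1+3e^{-K})p_{t_{n}}(i)+2\beta . \label{eq:estimate}
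\end{align}
This also holds for $n=0$ with $\widehat{p}_{0}(i)\coloneqq\mathbf{1}\{i\in I\}$. Let $u_{n+1}(i)$ be $\widehat{p}_{n}(i)+4\beta$, rounded up to a multiple of $\beta$. Since $t_{n}\in J_{n+1}$, for every $s\in J_{n+1}$ we have
\begin{align*}
p_{s}(i) &\leqslant p_{t_{n}}(i)+2\beta\leqslant u_{n+1}(i)\leqslant2p_{t_{n}}(i)+7\beta\leqslant2p_{t_{n+1}}(i)+9\beta .
\end{align*}
Thus $u_{n+1}$ is admissible, and the induction continues. Errors do not compound, because each program is solved again from time $0$ and uses the earlier answers only through \eq{admissible}. At the last stage,
\begin{align}
|\widehat{p}_{n_{\ast}}(i)-p_{t}(i)| &\leqslant 3e^{-K}p_{t}(i)+4\beta\leqslant\eps\left(p_{t}(i)+\tfrac{1}{N}\right) . \label{eq:occupation}
\end{align}

One more program gives the generating function $Z\coloneqq\E z^{|\eta_{t}\cap A|}$ to within $\eps$, for any $A\subseteq V$ and $z\in[0,1/2]$ (with $0^{0}=1$). Note that $Z$ is the mean of $v_{t}(A')$, where $A'$ keeps each node of $A$ independently with probability $1-z$. If $u_{n_{\ast}}(A)>K$, then $p_{t}(A)\geqslant K/2-1$. Averaging the product bound for $v_{t}$ in \eq{negative} gives $Z\leqslant e^{-(1-z)p_{t}(A)}\leqslant\eps$, and we return $0$. Otherwise, we minimize
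\begin{align}
\E\,\Phi_{m}[\Rt_{n_{\ast}}](A') &= \sum_{B\subseteq A,\ |B|\leqslant m}(z-1)^{|B|}\Rt_{n_{\ast}}(B) \label{eq:objective}
\end{align}
over $\mathcal{K}_{n_{\ast}}$ to within $\zeta$. Let $\overline{Z}\coloneqq\E\,\overline{v}_{n_{\ast}}(A')$. \eq{sound} applies to every subset of $A$, so the result is at least $\overline{Z}-3e^{-K}-\beta/4$. Bonferroni's inequality for the true family, with $m$ odd, shows that it is at most $\overline{Z}+\zeta$. By \eq{window}, $|\overline{Z}-Z|\leqslant2\beta+\zeta/2$, so the total error is at most $3e^{-K}+3\beta\leqslant\eps$.

Taking $z=0$ gives $v_{t}(A)$. Taking $A=V$ and $z>0$, we have $0\leqslant Z/z-\Prob(T_{I}\leqslant t)\leqslant z$, because $\eta_{t}$ is never empty. With $z=\eps/2$ and accuracy $\eps^{2}/4$ in place of $\eps$, we obtain $\Prob(T_{I}\leqslant t)$ to within $\eps$.

It remains to integrate over time. Along with $\tau_{I}$, we compute the expected excess branch length $\ell_{I}$:
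\begin{align}
\tau_{I} &= \int_{0}^{\infty}\Prob(T_{I}>t)\,dt ; \qquad \ell_{I}\coloneqq\int_{0}^{\infty}\bigl(p_{t}(V)-1\bigr)\,dt . \label{eq:integrals}
\end{align}
Both integrands are nonincreasing in $t$, nondecreasing in $I$, and at most $N$. Since $|\eta_{t}|-1$ is at most the number of walkers that have not merged with a fixed one, $\tau_{\max}\leqslant\tau_{V}\leqslant\ell_{V}\leqslant N\tau_{\max}$. We find $\tau_{\max}$ exactly from the equations for pairs. We then estimate $\Prob(T_{V}>t)$ to within $1/8$ at $t=\tau_{\max},2\tau_{\max},\dots$, and we let $\theta$ be the first of these times at which the estimate is at most $3/8$. Then $\Prob(T_{V}>\theta)\leqslant1/2$, and Markov's inequality gives $\theta\leqslant4\tau_{V}+\tau_{\max}\leqslant5\tau_{V}$.

Let $r\coloneqq\lceil\log_{2}(4/\eps)\rceil$. By the Markov property and monotonicity in $I$, we have $\Prob(T_{I}>r\theta)\leqslant\eps/4$, and cutting off the two integrals at $r\theta$ loses at most $\eps\tau_{V}/4$ and $\eps\ell_{V}/4$, respectively. Replacing them by right-endpoint Riemann sums with mesh $\tau_{\max}/\lceil4N/\eps\rceil$ loses at most $\eps\tau_{\max}/4$. Finally, we estimate the integrands with accuracy $\eps'\coloneqq\eps/(25r)$. This changes the first sum by at most $\eps'r\theta\leqslant\eps\tau_{V}/2$. By \eq{occupation}, it changes the second by at most $\eps'(\ell_{V}+2r\theta)\leqslant\eps\ell_{V}/2$. The total errors are thus at most $\eps\tau_{V}$ and $\eps\ell_{V}$, and the number of time points is $O(N^{2}r/\eps)$.

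\subsection{The complete algorithm}\label{sec:complete}
Algorithm~\ref{alg:coalescence} collects the steps for one time point.

\begin{algorithm}[ht]
\caption{Coalescing random walks at a given time}\label{alg:coalescence}
\begin{algorithmic}[1]
\Require Irreducible $P$, sets $I\neq\varnothing$ and $A$, time $t>0$, $z\in[0,1/2]$, and $\eps\in(0,1/2]$
\Ensure Estimates of $p_{t}(1),\dots,p_{t}(N)$ and of $\E z^{|\eta_{t}\cap A|}$
\State Compute $\pi$, the parameters of \eq{parameters}, and the steps $h_{1},\dots,h_{n_{\ast}}$
\State Set $\widehat{p}_{0}(i)=\mathbf{1}\{i\in I\}$ for each $i$
\For{$n=1,\dots,n_{\ast}$}
\State Set $u_{n}=\widehat{p}_{n-1}+4\beta$, rounded up to multiples of $\beta$
\State For each $i$, obtain $\widehat{p}_{n}(i)$ by maximizing $\Rt_{n}(\{i\})$ over $\mathcal{K}_{n}$ to within $\zeta$
\EndFor
\State If $u_{n_{\ast}}(A)>K$, set $\widehat{Z}=0$; otherwise, obtain $\widehat{Z}$ by minimizing \eq{objective} over $\mathcal{K}_{n_{\ast}}$ to within $\zeta$
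\State \Return $\widehat{p}_{n_{\ast}}$ and $\widehat{Z}$
\end{algorithmic}
\end{algorithm}

Suppose that the inputs are rational, with total length $L$ in binary. In the rest of this subsection, ``polynomial'' means polynomial in $L$, $1/\eps$, and $(N+1)^{m}$. Both $\pi$ and the pairwise meeting times solve rational linear systems, so they have $L^{O(1)}$ bits. Hence $\Lambda=L^{O(1)}$, and $n_{\ast}=O(\gamma^{-1}\log(2+t))$ is polynomial. So are the number of unknowns in each program and the length of its coefficients.

We use the ellipsoid method in the following form \citep{grotschel1988}. Suppose that a closed convex subset of $[0,H]^{d}$ contains a ball of radius $\varrho$ and has a polynomial-time separation oracle. Then a rational point of the set that optimizes a rational linear function to within $\zeta$ can be found in time polynomial in $d$, $\log(H/\varrho)$, $\log(1/\zeta)$, and the length of the data. For $\mathcal{K}_{n}$, we may take $H=3^{2m}+1$, and Gaussian elimination separates the semidefinite constraints. The true family satisfies every constraint except nonnegativity with slack at least $\zeta/(2n_{\ast})$. Adding $\varrho$ to each of its unknowns therefore gives the center of a feasible ball of radius $\varrho$, for some $\varrho$ with $\log(1/\varrho)$ polynomial. Each program is thus solved in polynomial time. Since $m=O(\log(1/\eps))$ and $1/\eps\leqslant N^{O(\log(1/\eps))}$, we arrive at our main result.

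\begin{theorem}\label{thm:algorithm}
Let $P$ be a rational, irreducible stochastic matrix, let $I\neq\varnothing$ and $A$ be sets of nodes, and let $t>0$ and $\eps\in(0,1/2]$ be rational. If these inputs have total length $L$, then a deterministic algorithm computes the following in time $N^{O(\log(1/\eps))}L^{O(1)}$:
\begin{enumerate}
\item[(i)] $\tau_{I}$ and $\ell_{I}$, with errors at most $\eps\tau_{V}$ and $\eps\ell_{V}$, respectively;
\item[(ii)] $\Prob(T_{I}\leqslant t)$ and $\Prob(\eta_{t}\cap A=\varnothing)$, each with error at most $\eps$;
\item[(iii)] every $p_{t}(i)$, with error at most $\eps(p_{t}(i)+1/N)$.
\end{enumerate}
In particular, it computes the expected coalescence time of all $N$ walkers, $\tau_{V}$, within a factor of $1\pm\eps$.
\end{theorem}

\section{Applications to evolutionary dynamics}\label{sec:evol}
In this section, $P$ is rational and irreducible, as in Theorem~\ref{thm:algorithm}.

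\subsection{Fixation times}
Under neutral death-Birth updating, each individual $i$ dies at rate $1$ and is replaced by a copy of $j$ with probability $P_{ij}$. The set of mutants is then the process $\xi_{t}$ of \sect{duality}. Suppose that it starts from one uniformly chosen node. By duality, applied to the residents and to the mutants, respectively,
\begin{align}
\Prob(I\subseteq\xi_{t}) &= \tfrac{1}{N}\Prob(T_{I}\leqslant t) ; \qquad \Prob(I\cap\xi_{t}\neq\varnothing)=\tfrac{1}{N}\E|\eta_{t}| , \label{eq:mutant}
\end{align}
where the walkers start from $I$. With $I=V$, the first identity says that the fixation time, conditioned on fixation, has the law of $T_{V}$. Counted in individual updates, its mean is $N\tau_{V}$. Theorem~\ref{thm:algorithm} therefore gives a polynomial-time approximation scheme for the mean conditional fixation time of a neutral mutant on any strongly connected graph. It also gives the distribution function of this time, and the probability that mutants starting from any set $A$ are extinct by time $t$, to within $\eps$.

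The same holds for neutral Birth-death updating. There, $i$ copies $j$ at rate $P_{ji}$. Dividing these rates by $N$ and filling in the diagonal gives a stochastic matrix and only rescales time.

\subsection{Fixation probabilities with group interactions}
Now let the parent $j$ of a vacancy at $i$ be chosen with probability proportional to $P_{ij}e^{\delta U_{j}(\xi)}$, where $U_{j}$ is the payoff to $j$ and $\delta$ is the intensity of selection. Let $\rho(\delta)$ be the fixation probability of a uniformly placed mutant. \citet{mcavoy2021} reduce the calculation of $\rho'(0)$ to a linear system whose size is exponential in the degree of the payoffs as polynomials. Additive games need only pairs, but the degree can be of order $N$ when a whole group determines an outcome.

For a nonempty group $I$, let $x_{I}\coloneqq\mathbf{1}\{I\subseteq\xi\}$ and $y_{I}\coloneqq\mathbf{1}\{I\cap\xi\neq\varnothing\}$, and write $x_{j}$ for $x_{\{j\}}$. Suppose that each payoff is given as a rational linear combination of a constant and such indicators. This covers weakest-link games and the volunteer's dilemma, in groups of any size. We follow the perturbation argument of \citet{mcavoy2021}. The drift of $\pi(\xi)$ is $\delta\Delta(\xi)+O(\delta^{2})$, where
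\begin{align}
\Delta &= \sum_{i,j=1}^{N}\pi_{i}P_{ij}x_{j}\Bigl(U_{j}-\sum_{k=1}^{N}P_{ik}U_{k}\Bigr) .
\end{align}
The drift vanishes in the two absorbing states, and the expected time spent in each other state is continuous in $\delta$. Hence $\rho'(0)=\int_{0}^{\infty}\E\Delta(\xi_{t})\,dt$, with the expectation taken under neutral drift.

The identities $x_{j}x_{I}=x_{I+j}$ and $x_{j}y_{I}=x_{j}+y_{I}-y_{I+j}$ give, in polynomial time, an expansion $\Delta=\sum_{I\neq\varnothing}(a_{I}x_{I}+b_{I}y_{I})$. Since $\Delta(V)=0$, the coefficients sum to zero. By Eqs.~\eqref{eq:integrals} and~\eqref{eq:mutant},
\begin{align}
N\rho'(0) &= \sum_{I\neq\varnothing}\left(b_{I}\ell_{I}-a_{I}\tau_{I}\right) .
\end{align}
Theorem~\ref{thm:algorithm} evaluates this sum with error at most $\eps\ell_{V}\sum_{I}(|a_{I}|+|b_{I}|)$. On a connected, unweighted, undirected graph, $\tau_{\max}=O(N^{3})$ \citep[Chapters~6 and~14]{aldous2002}, so $\ell_{V}=O(N^{4})$. Suppose that, on such a graph, the payoffs have polynomially many terms, with coefficients of polynomial size and length. Then $\rho'(0)$ can be computed to any inverse-polynomial additive accuracy in deterministic time $N^{O(\log N)}$, whatever the sizes of the groups.

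\section{Discussion}\label{sec:discussion}
The individual tools used here are classical. Bounding expectations for a Markov process by optimizing over truncated moments goes back at least to \citet{helmes2001}. The semidefinite constraints are those of \citet{lasserre2001}, and they have been applied to chemical kinetics by \citet{dowdy2018}, among others. What Theorem~\ref{thm:closure} adds is a rate of convergence that is uniform in the size of the system and in time. Such a rate does not follow from inclusion-exclusion alone, which needs order about $\sqrt{N}$ to approximate the union of $N$ general events \citep{linial1990}. For independent events, \citet{even1998} showed that order $O(\log(1/\eps))$ suffices, by treating separately the case in which the expected count is large. Our stopping time is a dynamic version of that division, and \eq{intertwining} is what allows it to be applied to moments that are not known in advance.

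The results have several limits. The order $100K+2$ is far too large for computation, and we have neither optimized it nor implemented the algorithm. We do not claim that any particular closure formula in common use has properties (a)--(c). The running time is not polynomial in $1/\eps$, so simulation remains preferable when $\tau_{V}$ is moderate and a randomized answer is acceptable. For a proper subset $I$, the error in $\tau_{I}$ is measured against $\tau_{V}$, which can be much larger.

Finally, the proof uses neutrality through \eq{negative}. Under selection, ancestral lineages branch as well as merge, and branching can create positive correlations. Our applications to selection are therefore confined to first order in $\delta$. Whether a comparable closure theorem holds at a fixed intensity of selection, on some broad class of heterogeneous graphs, is a natural next question.

\end{document}
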